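# How Many Sampling Times Does a Markov Chain Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearly-periodic Markov chain can approach stationarity much sooner if it is observed at an independent random time. We determine how large this gain can be in terms of the number of values the time takes, without assuming reversibility. We use total variation distance from the worst starting state, at accuracy 1/4, and work up to constants which do not depend on the chain. For lazy chains we prove three bounds. A time with $k$ values is at most $O((k/j)^2)$ times faster than the best time with $j\le k$ values. It is at most $O_q(k^{2/(2^q-1)})$ times faster than the best time-sampled chain $(P^\mu)^n$ in which $\mu$ has $q$ atoms. Finally, if $\tau$ is the optimal expected time and the entropy production per step is at most $\sigma$, then $O(1+\sqrt{\sigma\tau})$ values suffice to achieve time $O(\tau)$, and the ordinary mixing time is $O(\tau+\sigma\tau^2)$. Random walks on the circle show that all three bounds are sharp.

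## 1. Introduction.

Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, with stationary distribution $\pi$. For a probability measure $\mu$ on the non-negative integers, put
$$P^\mu=\sum_n\mu\{n\}P^n,\qquad d(\mu)=\sup_x\|P^\mu(x,\cdot)-\pi\|_{TV}.$$
Rosenthal (2003a,b) proposed running $(P^\mu)^n=P^{\mu^{*n}}$ as a remedy for near-periodicity in MCMC. In the second paper he asked whether, for a completely known reversible chain, there is ever a reason to give $\mu$ more than two atoms.

Up to constant factors, the reversible case is understood. Peres and Sousi (2015), building on Aldous (1982), showed for finite chains that averaging over two consecutive times is within a universal factor of any random time. Hermon and Peres (2017) sharpened the comparison with Poisson times. Without reversibility, however, time-sampling can gain an unbounded factor. This is so even if $P$ is *lazy*, meaning that $P(x,\{x\})\ge1/2$ for all $x$. We ask here how many points are needed in that case.

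Define the *cost* of $\mu$ to be the larger of 1 and its mean. Let

* $\tau_k$ be the infimum of the cost of $\mu$, over all $\mu$ with at most $k$ atoms and $d(\mu)\le1/4$;
* $\tau_\infty$ be the same infimum with no restriction on the atoms;
* $\tau^{\rm it}_q$ be the infimum of the cost of $\mu^{*n}$, over all $n$ and all $\mu$ with at most $q$ atoms and $d(\mu^{*n})\le1/4$.

Thus $\tau_1=\tau_1^{\rm it}$ is the ordinary mixing time, and $\tau_q^{\rm it}$ is the best that Rosenthal's scheme can do with $q$ points. For every lazy chain with $\tau_\infty<\infty$, we prove that
$$\tau_j\le C\Big(\frac kj\Big)^2\tau_k\ \ (j\le k),\qquad \tau^{\rm it}_q\le C_q\,k^{2/(2^q-1)}\,\tau_k,\qquad \tau_k\le C\Big(\tau_\infty+\frac{\sigma\tau_\infty^2}{k^2}\Big).\tag{1}$$
Here $\sigma\in[0,1]$, defined in Section 3, vanishes exactly for reversible chains and is at most the entropy production per step. Each bound is sharp. In particular, the worst-case price of allowing only two points in $\mu$ is a factor of order $(1+\sigma\tau_\infty)^{1/3}$. For three points the exponent is $1/7$, and for four it is $1/15$. The first bound also has a version for chains which are not lazy.

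The last bound in (1) is of interest already for $k=1$. For finite chains, $\tau_\infty$ is comparable to the Cesàro mixing time and to the maximal hitting time of large sets (Peres and Sousi, 2015). So this bound extends the principle that mixing times are hitting times of large sets (Peres and Sousi, 2015; Oliveira, 2012) from lazy reversible chains to all lazy chains with $\sigma\tau_\infty=O(1)$, and gives the sharp correction beyond that range.

Time averages of non-reversible chains are studied in $L^2$ by Chatterjee (2023) and by Eberle and Lörler (2026). We know of no earlier bounds of the form (1), apart from the reversible case and the bound $\tau_1\le C\tau_\infty^2$ and its variants, which follow from binomial smoothing. We do not consider the exact optimum for a given reversible chain.

## 2. Sampling times and the spread of a chain.

We assume throughout that $\tau_\infty<\infty$, and fix $\epsilon=1/100$. The letters $C,c$ denote positive absolute constants, and $C_q,c_q$ depend only on $q$. Their values may change from line to line, and $\asymp$ means equality up to absolute constants. Norms and inner products of functions are taken with respect to $\pi$. The adjoint $P^*$ acts on densities, so that $(g\pi)P=(P^*g)\pi$. For a random time $T$ independent of the chain, we write $d(T)=d(\mathcal L(T))$.

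We use the standard facts that $d$ is convex and that
$$d(\mu*\mu')\le d(\mu),\qquad d(\mu*\mu')\le2d(\mu)d(\mu'),\qquad|d(\mu)-d(\mu')|\le\|\mu-\mu'\|_{TV}.\tag{2}$$

**Proposition 1.** *There are an integer $h\le C\tau_\infty$ and a law $\mu_0$ on $\{1,\dots,h\}$ such that $d(\mu_0)\le\epsilon$. Moreover $h$ can be chosen so that, from every state, every set $G$ with $\pi(G)\ge1/2$ is hit by time $h$ with probability at least $1-\epsilon$.*

**Proof.** Take $\mu$ of cost at most $2\tau_\infty$ with $d(\mu)\le1/4$, and let $T\sim\mu^{*7}$. Then $d(T+1)\le2^{-8}$ by (2). By Markov's inequality, the law $\mu_0$ of $\min(T+1,h_0)$ has $d(\mu_0)\le\epsilon$ for some integer $h_0\le C\tau_\infty$. Hence $G$ is hit by time $h_0$ with probability at least $0.49$. Since $0.51^7<\epsilon$, we may take $h=7h_0$. ∎

We fix $h$ and $\mu_0$ from now on. Define the *spreading time*
$$s_k=\min\{t\ge0:\ P^t(x,A)\le k\pi(A)+1/2\ \text{ for all }x\text{ and }A\}.$$
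By time $s_k$, at least half of the law of the chain has density at most $k$.

**Proposition 2.** *Suppose $s_k<\infty$. Put $t=7s_k$, and define $g_x$ by $g_x\pi=P^t(x,\cdot)\wedge2k\pi$.*

*(i) For all $x$, $\pi(g_x)\ge1-\epsilon$ and $\|g_x\|_2^2\le2k$.*

*(ii) If $T\sim\mu$, then for every law $\mu'$,*
$$d(t+h+T)\le2d(\mu')+3\epsilon+\int\|(P^\mu-P^{\mu'})^*g_x\|_1\,\pi(dx).\tag{3}$$

**Proof.** The kernel $P^{s_k}$ maps a measure of mass at most $b$ to the sum of a measure bounded by $bk\pi$ and a remainder of mass at most $b/2$. Bounds by multiples of $\pi$ are preserved by $P$. Seven applications therefore split $P^t(x,\cdot)$ into a part bounded by $2k\pi$ and a remainder of mass at most $2^{-7}$. This gives (i).

For (ii), let $e(x)=\|P^tP^\mu(x,\cdot)-\pi\|_{TV}$. By (i),
$$e(x)\le d(\mu')+\epsilon+\tfrac12\|(P^\mu-P^{\mu'})^*g_x\|_1.$$
The set $G=\{e\le2\pi(e)\}$ has measure at least $1/2$. Given that the chain first enters $G$ at time $s\le h$ and at the point $y$, the law of $X_{t+h+T}$ is $P^tP^\mu P^{h-s}(y,\cdot)$. This is within $e(y)$ of $\pi$. Hence $d(t+h+T)\le2\pi(e)+\epsilon$. ∎

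Passing from typical to arbitrary starting states by hitting a good set is a familiar device (cf. Basu, Hermon and Peres, 2017). The second half of the next proof is the soft-covering argument of information theory (cf. Han and Verdú, 1993).

**Proposition 3.** *For every $k$, we have $s_k\le4\tau_k$ and $\tau_{50k}\le7s_k+2h$.*

**Proof.** Let $\mu$ have at most $k$ atoms, mean $M$, and $d(\mu)\le1/4$. Put $t=\lfloor4M\rfloor$, so that $\mu\{s:s>t\}\le1/4$. The measure $P^\mu(x,\cdot)\wedge\pi$ has mass at least $3/4$. Write it as $\sum_sw_s$, with $0\le w_s\le\mu\{s\}P^s(x,\cdot)$. Each $w_s$ is at most $\pi$. So $\sum_{s\le t}w_sP^{t-s}$ has mass at least $1/2$, and is bounded both by $P^t(x,\cdot)$ and by $k\pi$. Thus $s_k\le t$.

For the second claim, let $\mu$ be the empirical law of $50k$ independent draws from $\mu_0$. By independence,
$$E\|(P^\mu-P^{\mu_0})^*g_x\|_2^2\le\|g_x\|_2^2/(50k)\le1/25.$$
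For some realisation, the right side of (3) with $\mu'=\mu_0$ is therefore at most $5\epsilon+1/5=1/4$. ∎

## 3. Bounds for time-sampled chains.

To allow for chains which are not lazy, put
$$r=\min\{n\ge0:\ \sup_x\|P^n(x,\cdot)-P^{n+1}(x,\cdot)\|_{TV}\le1/2\},$$
with $r=\infty$ if there is no such $n$. A lazy chain has $r=0$. The following theorem is proved in Section 5.

**Theorem 4.** *Let $P$ be any chain with $\tau_\infty<\infty$, and let $k\ge1$.*

*(i) For $1\le j\le k$,*
$$\tau_j\le C(k/j)^2(s_k+\tau_\infty+r)\le5C(k/j)^2(\tau_k+r).$$

*(ii) Let $\ell\ge C\tau_k$ be an integer, and let $\mu\{\ell\}=\mu\{\ell+1\}=1/2$. Then, even if $P$ is periodic,*
$$\|(P^\mu)^n(x,\cdot)-\pi\|_{TV}\le2^{-\lfloor n/(Ck^2)\rfloor}\qquad\text{for all }x\text{ and }n.$$

**Remark.** For lazy chains, part (i) with $j=k$ and Proposition 3 give the formula $\tau_k\asymp s_k+\tau_\infty$. In general the term $r$ cannot be dropped: deterministic rotation of a $k$-cycle has $\tau_k\le k$, but $\tau_j=\infty$ for $j<3k/4$.

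Part (ii) uses two adjacent points. For lazy chains, well-chosen distant points do better, as the next theorem shows. It is proved in Section 6.

**Theorem 5.** *If $P$ is lazy and $\tau_\infty<\infty$, then for all $q,k\ge1$,*
$$\tau^{\rm it}_q\le C_q\,k^{2/(2^q-1)}\,\tau_k.$$

It remains to ask how large a value of $k$ can be useful. Let $\Gamma(dx,dy)=\pi(dx)P(x,dy)$, and let $\widetilde\Gamma$ be the same measure with the coordinates exchanged. Define $\rho:\mathcal X^2\to[0,1]$ and $\sigma$ by
$$\Gamma\wedge\widetilde\Gamma=(1-\rho)\Gamma,\qquad\sigma=\int\rho^2\,d\Gamma.$$
Then $\sigma\le1$, and $\sigma=0$ exactly when $P$ is reversible. The *entropy production* per step is the relative entropy of $\Gamma$ with respect to $\widetilde\Gamma$. Pairing $(x,y)$ with $(y,x)$ shows that it equals $\int\rho\log\frac1{1-\rho}\,d\Gamma$, which is at least $\sigma$. Our last theorem is proved in Section 7.

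**Theorem 6.** *If $P$ is lazy and $\tau_\infty<\infty$, then for all $k,q\ge1$,*
$$\tau_k\le C\Big(\tau_\infty+\frac{\sigma\tau_\infty^2}{k^2}\Big),\qquad\tau_q^{\rm it}\le C_q\,\tau_\infty(1+\sigma\tau_\infty)^{1/(2^q-1)}.$$

**Remark.** With $k=1$, this says that time-sampling can gain a large factor only if the chain produces at least a comparable amount of entropy in time $\tau_\infty$. Oberreiter, Seifert and Barato (2022) conjectured a related inequality between entropy production and the number of coherent oscillations, defined through an eigenvalue. Theorem 6 is an analogue for mixing times, and does not decide that conjecture.

## 4. Examples.

We now show that none of these bounds can be improved, apart from the constants.

**Example 1.** *All possible sequences $(\tau_k)$.*

Let $K\ge1$ be an integer and let $H\ge K^2$. Let $\phi$ be a non-increasing sequence such that $k^2\phi(k)$ is non-decreasing and $\phi(k)=H$ for $k\ge K$. We construct a lazy chain with
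$$\sigma\le K^2/H,\qquad\tau_\infty\asymp H,\qquad\tau_k\asymp\phi(k)\ \text{ for all }k.\tag{4}$$

Conversely, by Theorems 4 and 6, every lazy chain with $\tau_\infty<\infty$ has $\tau_k\asymp\phi(k)$ for some such sequence. One takes $K=\max(1,\lfloor\sqrt{\sigma\tau_\infty}\rfloor)$, $H=\tau_K$, and $\phi(k)=\min_{k\le i\le K}(i/k)^2\tau_i$ for $k\le K$. So (4) describes, up to constants, all the sequences which occur for lazy chains.

Consider the least concave majorant of the points $(0,0)$ and $(k^2,1/\phi(k))$, $k\ge1$. It has the form $y\mapsto\sum_{i=1}^K\lambda_i\min(1,y/i^2)$, with $\lambda_i\ge0$ and $\sum\lambda_i=1/H$. For each $k$, the line $y\mapsto(1+y/k^2)/\phi(k)$ lies above all the points. Hence
$$\frac1{\phi(k)}\le\sum_i\lambda_i\min(1,k^2/i^2)\le\frac2{\phi(k)}.\tag{5}$$

Our chain is a random walk on $\mathbf R/\mathbf Z$, with $\pi$ uniform. With probability $1/4$ it makes a *drift step*, with law $N(1/H,\,1/(K^2H))$. With probability $\lambda_i/4$ it makes a *jump of type $i$*, with law $N(0,1/i^2)$. Otherwise it stays put. This chain is lazy. Only the drift step is asymmetric, so convexity of relative entropy gives $\sigma\le K^2/(2H)$.

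Let $Y_t\in\mathbf R$ be the total displacement at time $t$, and let $k\le K$. By (5), a jump of type $i<k$ occurs by time $t$ with probability at most $t/\phi(k)$. With those jumps removed, the displacement has mean $t/(4H)$ and variance at most
$$\frac t4\Big(\frac1{H^2}+\frac1{K^2H}+\sum_{i\ge k}\frac{\lambda_i}{i^2}\Big)\le\frac t{k^2\phi(k)}.\tag{6}$$

*Lower bounds.* By Chebyshev's inequality, $X_t$ lies in a fixed arc of length $1/(4k)$ with probability at least $1-65t/\phi(k)$. Hence $4\tau_k\ge s_k\ge\phi(k)/260$ for $k\le K$. Next, let $T$ have mean $M$. By (6) with $k=1$, we have $E|Y_T|\le M/(4H)+\sqrt{M/H}$. If $d(T)\le1/4$, then $|Y_T|\ge1/4$ with probability at least $1/4$, and so
$$M\ge cH.\tag{7}$$
This gives the remaining lower bounds in (4).

*Upper bounds.* Let $p_j$ and $z_j$ be the $j$th Fourier coefficients of one step of the chain and of a drift step, respectively. Then $1-p_j$ equals $(1-z_j)/4$ plus a non-negative real number, so $|1-p_j|\ge|1-z_j|/4$. If $0<|j|\le H/4$, then $|1-z_j|\ge|\sin(2\pi j/H)|\ge4|j|/H$. If $|j|>H/4$, then $|z_j|\le e^{-2\pi^2j^2/H^2}$. In both cases,
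$$|z_j|/|1-p_j|\le H/|j|.$$
A drift step followed by a number of steps uniform on $\{0,\dots,n-1\}$ therefore has Fourier coefficients of modulus at most $2H/(n|j|)$. By Parseval's identity, its law is within $2H/n$ of $\pi$. The first ten steps of the chain include a drift step with probability greater than $0.94$, and steps commute. Taking $n=\lceil16H\rceil$ gives $\tau_\infty\le CH$.

Given the types of the steps, $Y_t$ is normal with some variance $V$. If $V\ge k^{-2}$, its density on the circle is at most $2k$. By (5),
$$\mathbf P(V<k^{-2})\le e\,E[e^{-k^2V}]\le\exp\big(1-t/(8\phi(k))\big).$$
Thus $s_{2k}\le\lceil16\phi(k)\rceil$, and Theorem 4(i) gives $\tau_k\le C\phi(k)$. This proves (4).

**Example 2.** *The exponent $2/(2^q-1)$.*

Take $\phi(k)=H\max(1,K/k)^2$ in Example 1. Then $\tau_K\asymp\tau_\infty\asymp H$ and $\sigma\tau_\infty\le CK^2$. Theorem 4(i) and the first bound of Theorem 6 are thus sharp. We claim also that
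$$\tau_q^{\rm it}\ge c_q\,K^{2/(2^q-1)}H,\tag{8}$$
so that Theorem 5 and the second bound of Theorem 6 are sharp too.

Let $\mu$ have atoms $a_0,\dots,a_b$, where $b\le q-1$ and $a_0$ is the most likely atom. Order the others so that $\ell_i=|a_i-a_0|$ is non-decreasing. Let $T\sim\mu^{*n}$ have mean $M$ and satisfy $d(T)\le1/4$. Write $T=na_0+\sum_{i\ge1}(a_i-a_0)N_i$, where $N_i$ counts the uses of $a_i$, and put $v_i^2=E[N_i]$. Since $a_0$ is the most likely atom,
$$\ell_iv_i^2\le M.$$

By (6) with $k=1$ and Chebyshev's inequality, with probability at least $0.8$ we have both
$$|4HY_T-T|\le w_0/2,\qquad|N_i-E[N_i]|\le C_qv_i\ \text{ for all }i,$$
where $w_0=26\sqrt{MH}/K$. On this event, $4HY_T$ lies in the sum of a fixed interval of length $w_0$ and $b$ fixed arithmetic progressions. The $i$th progression has spacing $\ell_i$ and at most $1+C_qv_i$ terms.

Let $w_i$ be the Lebesgue measure of the sum of the interval and the first $i$ progressions. If $\ell_i\ge w_{i-1}$, we use $w_i\le(1+C_qv_i)w_{i-1}$ and $v_i\le\sqrt{M/w_{i-1}}$. If $\ell_i<w_{i-1}$, we bound $w_i$ by the diameter of the sum, which is at most $w_0+C_q\sqrt{M\ell_i}$. Either way,
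$$w_i\le w_{i-1}+C_q\sqrt{Mw_{i-1}}.$$
Since $w_0\le CM$ by (7), induction gives $w_b\le C_qM(w_0/M)^{2^{1-q}}$.

On the other hand, $X_T$ lies with probability at least $0.8$ in a set of measure at most $w_b/(4H)$. So $w_b\ge2H$. With $R=M/H$, these two bounds give $R^{2^{q-1}}\ge c_qK\sqrt R$, which is (8).

If $\mu$ has just two adjacent atoms, then $w_1\le w_0+C\sqrt M\le C\sqrt{MH}/K$, and so $M\ge cK^2H$. Hence the factor $k^2$ in Theorem 4(ii) is also sharp.

## 5. Proof of Theorem 4.

We may assume that $s_k<\infty$. Put $m=\max(7s_k,h)$ and $a=1/(8k)$. By Proposition 2(i),
$$P^m(x,S)\le1/2\quad\text{for all }x,\text{ whenever }\pi(S)\le a.\tag{9}$$
Let $J$ be either $(I+P)/2$ or, if $r<\infty$, the kernel $P^r$. In both cases,
$$\sup_x\|J(x,\cdot)-PJ(x,\cdot)\|_{TV}\le1/2.\tag{10}$$
Fix $\ell\ge2m$ and put $Q=P^\ell J$. As in Fill (1991), we work with the Dirichlet form
$$\mathcal E(g)=\|g\|_2^2-\|Q^*g\|_2^2$$
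of the reversible kernel $QQ^*$.

The main step is an isoperimetric inequality. Suppose $Q$ transports some set almost without loss. Then the set has a well-defined position at each intermediate time. By (9), each position is either very close to the initial one or at distance more than $a$ from it. By (10), the position cannot jump across this gap. So the set hardly moves, which Proposition 1 forbids. The dichotomy is in the spirit of the zero-two law of Ornstein and Sucheston (1970).

**Lemma 7.** *If $\pi(B)\le1/2$, then $\mathcal E(\mathbf 1_B)\ge\min(\pi(B),a)/210$.*

**Proof.** Put $u=Q^*\mathbf 1_B$, $A=\{u>1/2\}$ and $\delta=\|u-\mathbf 1_A\|_1$. Then
$$\delta=\pi(\min(u,1-u))\le2\pi(u(1-u))=2\mathcal E(\mathbf 1_B).$$
We may therefore assume that $40\delta\le a$, and it suffices to show that $\pi(B)\le105\delta$. Note that
$$\delta=\pi(A)+\pi(B)-2\langle\mathbf 1_B,Q\mathbf 1_A\rangle=\|Q\mathbf 1_A-\mathbf 1_B\|_1.$$
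In particular $|\pi(A)-\pi(B)|\le\delta$.

For $0\le s\le\ell$, put $f_s=P^sJ\mathbf 1_A$ and $A_s=\{f_s>1/2\}$. The functions $f_s$ take values in $[0,1]$, have mean $\pi(A)$, and have non-increasing $L^2$ norms. Hence
$$\pi(f_s(1-f_s))=\pi(A)-\|f_s\|_2^2\le\pi(f_\ell(1-f_\ell))\le\|f_\ell-\mathbf 1_B\|_1=\delta.\tag{11}$$
It follows that
$$\|f_s-\mathbf 1_{A_s}\|_2^2\le\delta,\qquad\|f_s-\mathbf 1_{A_s}\|_1\le2\delta.\tag{12}$$

The quantity $N(f)=(\|f\|_2^2-\|P^mf\|_2^2)^{1/2}$ is a seminorm, and is at most $\|f\|_2$. Let $s\le m$. Then $N(f_s)\le\sqrt\delta$ by (11), so $N(\mathbf 1_{A_s})\le2\sqrt\delta$ by (12). Writing $S_s=A_0\triangle A_s$, we obtain
$$\pi(S_s)-\|P^m\mathbf 1_{S_s}\|_2^2\le N(\mathbf 1_{A_0}-\mathbf 1_{A_s})^2\le16\delta.$$
If $\pi(S_s)\le a$, then (9) gives $\|P^m\mathbf 1_{S_s}\|_2^2\le\pi(S_s)/2$. Thus
$$\pi(S_s)\le a\quad\text{implies}\quad\pi(S_s)\le32\delta.\tag{13}$$

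Next, $|f_s-f_{s+1}|\le1/2$ by (10). On $A_s\triangle A_{s+1}$ these two functions lie on opposite sides of $1/2$, so there
$$f_s(1-f_s)+f_{s+1}(1-f_{s+1})\ge1/4.$$
By (11), $\pi(A_s\triangle A_{s+1})\le8\delta$. Since $S_0$ is empty and $40\delta\le a$, induction using (13) shows that $\pi(S_s)\le32\delta$ for every $s\le m$.

Consequently $\|f_s-\mathbf 1_{A_0}\|_1\le34\delta$ for $s\le m$. Averaging over $s\sim\mu_0$ gives
$$\|P^{\mu_0}f_0-\mathbf 1_{A_0}\|_1\le34\delta.$$
But $P^{\mu_0}f_0\le\pi(A)+\epsilon\le2/3$ everywhere. Hence $\pi(A_0)\le102\delta$, and $\pi(B)\le\pi(A_0)+3\delta\le105\delta$. ∎

Lemma 7 says that $QQ^*$ expands at least as well as a cycle of length of order $k$. The passage from this to diffusive decay follows the usual route through Cheeger and Nash inequalities (Lawler and Sokal, 1988; Diaconis and Saloff-Coste, 1996; Goel, Montenegro and Tetali, 2006).

**Lemma 8.** *If $0\le g\le2k$ and $\pi(g)\le1$, then $\mathrm{Var}_\pi(Q^{*n}g)\le Ck/\sqrt n$ for all $n\ge1$.*

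**Proof.** Let $f\ge0$ satisfy $\pi(f>0)\le b\le1/2$, and put $\kappa=\min(1,a/b)/210$. By Lemma 7, the co-area formula and the Cauchy–Schwarz inequality,
$$\kappa\|f\|_2^2\le\int_0^\infty\mathcal E(\mathbf 1_{\{f^2>y\}})\,dy\le\sqrt{2\mathcal E(f)}\,\|f\|_2.$$
Thus $\mathcal E(f)\ge\kappa^2\|f\|_2^2/2$.

Let $V=\mathrm{Var}_\pi(g)$, so $V\le2k$. If $V\ge8$, take $f=(g-V/4)^+$ and $b=4/V$. Then $\mathcal E(g)\ge\mathcal E(f)$, and $\|f\|_2^2\ge\|g\|_2^2-V/2\ge V/2$. If $V<8$, take $b=1/2$, and take for $f$ the positive and negative parts of $g$ minus a median. Their energies sum to at most $\mathcal E(g)$, and their squared norms sum to at least $V$. In both cases,
$$\mathcal E(g)\ge cV^3/k^2.$$

The hypotheses on $g$ are preserved by $Q^*$. So $V_n=\mathrm{Var}_\pi(Q^{*n}g)$ satisfies $V_{n+1}\le V_n-cV_n^3/k^2$. Unless $V_{n+1}=0$, this gives $V_{n+1}^{-2}\ge V_n^{-2}+2c/k^2$, and the result follows. ∎

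We can now finish the proof. By Proposition 2(i), $Q(x,\cdot)\ge g\pi$ for some $g$ with $0\le g\le2k$ and $\pi(g)\ge1-\epsilon$. Put $g_n=Q^{*n}g$ and $V_n=\mathrm{Var}_\pi(g_n)$. Then $Q^{n+1}(x,\cdot)\ge g_n\pi$, so
$$\|Q^{n+1}(x,\cdot)-\pi\|_{TV}\le\epsilon+\tfrac12\sqrt{V_n}\le1/4\qquad\text{for }n\ge Ck^2.\tag{14}$$
We have $m\le C\tau_k$ by Propositions 1 and 3. So (14) with $J=(I+P)/2$, together with (2), proves part (ii).

For part (i), we may assume $r<\infty$, and we take $Q=P^{2m+r}$. Then (14) gives $\tau_1\le Ck^2(m+r)$, which settles the case $j<50$. For any $i\le k$,
$$Q^{n+1}(x,A)-i\pi(A)\le\epsilon+\pi((g_n-i)^+).$$
The last term is at most $\frac12\sqrt{V_n}$ if $i=1$, and at most $V_n/(4(i-1))$ if $i\ge2$. So the right side is at most $1/2$ once $V_n\le i/2$. By Lemma 8,
$$s_i\le C(k/i)^2(m+r).$$
For $j\ge50$, apply this and Proposition 3 with $i=\lfloor j/50\rfloor$. This proves the first inequality of (i). The second holds because $s_k\le4\tau_k$ and $\tau_\infty\le\tau_k$. ∎

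## 6. Proof of Theorem 5.

The case $q=1$ is contained in Theorem 4, so let $b=q-1\ge1$. Since $\tau_h\le h\le C\tau_\infty$, we may assume that $k\le h$. We shall show that
$$\tau_q^{\rm it}\le C_q\big(s_j+h\,j^{1/(2^b-1)}\big),\qquad1\le j\le h.\tag{15}$$
For $j\le k$ we have $s_j\le4\tau_j\le C(k/j)^2\tau_k$. So the theorem follows from (15) with $j=\lceil k^{(2^q-2)/(2^q-1)}\rceil$.

The idea is to use $b$ step lengths, each of which fills the gaps left by the previous one. The lengths are chosen at random, to avoid resonance with the chain.

Let $\Lambda\ge1$ and an integer $R\ge\Lambda$ be parameters, to be chosen below. Put $L_0=h$ and, for $1\le i\le b$,
$$v_i=R^{2^{i-1}},\qquad L_i=\lceil\Lambda L_{i-1}/v_i\rceil.$$
The $L_i$ are non-increasing. Put also
$$W=v_1\cdots v_b=R^{2^b-1},\qquad n=2v_b^2=2RW.$$
Given integers $\ell_i\in[L_i,2L_i)$, take independent variables $N_i\sim\mathrm{Binomial}(n,v_i^2/n)$, $U_i$ uniform on $\{0,\dots,\ell_i-1\}$, and $U_0\sim\mu_0$. Define
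$$S=n+\ell_1N_1+\dots+\ell_bN_b.$$

Write $[\theta]$ for the distance from $\theta$ to $2\pi\mathbf Z$. For $0\le p\le1/2$ and $0\le y\le1$,
$$|1-p+pye^{\mathrm i\theta}|^2\le e^{-cp[\theta]^2}.\tag{16}$$
Indeed, the left side is convex in $y$, and the cases $y=0$ and $y=1$ are elementary. By Fourier inversion, (16) also shows that the largest atom of $N_i$ is at most $C/v_i$.

**Lemma 9.** *If $\Lambda$ is large enough, depending only on $q$, then $d(S+U_b)\le2\epsilon$ for every choice of the $\ell_i$.*

**Proof.** Put $T_i=U_i+\ell_1N_1+\dots+\ell_iN_i$, so that $d(T_0)\le\epsilon$. Shifting a unimodal law by $u$ moves it, in total variation, by at most $u$ times its largest atom. The law of $U_i+\ell_iN_i$ is unimodal, with largest atom at most $C/(\ell_iv_i)\le C/(\Lambda L_{i-1})$. Also $U_{i-1}\le2L_{i-1}$. Hence, by (2),
$$d(T_i)\le d(T_i+U_{i-1})+C/\Lambda\le d(T_{i-1})+C/\Lambda.$$
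Thus $d(S+U_b)\le d(T_b)\le\epsilon+Cb/\Lambda$. ∎

Fix such a $\Lambda$, and consider the polynomial $F(z)=E[z^S]-E[z^{S+U_b}]$.

**Lemma 10.** *Choose the $\ell_i$ independently and uniformly in their ranges. Then for every $g\in L^2(\pi)$, the average of $\|F(P^*)g\|_2^2$ over this choice is at most $C_q\|g\|_2^2/W$.*

**Proof.** By laziness, $2P^*-I$ is a contraction of $L^2(\pi)$. The dilation theorem of Sz.-Nagy (1953) states that the non-negative powers of a Hilbert space contraction are compressions of the powers of one unitary operator on a larger space. By the spectral theorem, there is thus a positive measure $\eta$ of mass $\|g\|_2^2$ on the unit circle such that, for all polynomials $F$,
$$\|F(P^*)g\|_2^2\le\int|F((1+\zeta)/2)|^2\,\eta(d\zeta).$$
It therefore suffices to bound the average of $|F(z)|^2$ at each point $z=e^{\mathrm i\xi}\cos\xi$, $|\xi|\le\pi/2$. There $|z|^2\le e^{-\xi^2}$ and $|1-z|\le|\xi|$. So (16) gives
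$$|F(z)|^2\le e^{-n\xi^2}\min(4,\ell_b^2\xi^2)\prod_{i=1}^be^{-cv_i^2[\ell_i\xi]^2}.$$

If $|\xi|\le1/L_b$, then $[\ell_b\xi]=|\ell_b\xi|$. The right side is then at most $C/v_b^2\le C/W$.

If $|\xi|>1/L_b$, then $L_i|\xi|>1$ for every $i$. As $\ell_i$ varies, the multiple of $2\pi$ nearest to $\ell_i\xi$ takes at most $CL_i|\xi|$ values. For each of these values, the corresponding terms $e^{-cv_i^2[\ell_i\xi]^2}$ sum to at most $1+C/(v_i|\xi|)$. So the $i$th factor has average at most
$$C(|\xi|+1/v_i)\le C(1+\sqrt n\,|\xi|)/v_i.$$
By independence, the average of $|F(z)|^2$ is at most $C_qe^{-n\xi^2}(1+\sqrt n|\xi|)^b/W\le C_q/W$. ∎

Take $t=7s_j$ and $g_x$ from Proposition 2, with $j$ in place of $k$. By Lemma 10, some choice of the $\ell_i$ satisfies
$$\int\|F(P^*)g_x\|_1\,\pi(dx)\le(C_qj/W)^{1/2}.$$
Let $R$ be the least integer, at least $\Lambda$, which makes the right side at most $\epsilon$. Then $R\le C_qj^{1/(2^b-1)}$ and $W\le C_qj$. Since $j\le h$, we also have $n\le C_qRh$. By (3) and Lemma 9,
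$$d(t+h+S)\le8\epsilon.$$

It remains to produce this time by iterating a law with $q$ atoms. Put $a_0=\lceil(t+h+n)/n\rceil$. Let $\mu$ choose an index $i$ uniformly from $\{1,\dots,b\}$, and then return $a_0+\ell_i$ with probability $v_i^2/n$ and $a_0$ otherwise. This law has at most $q$ atoms. Take $n'=C_qn$ iterations, with $C_q$ a large enough integer that every index is chosen at least $n$ times with probability at least $1-\epsilon$. Given any such sequence of indices, the total time is distributed as $t+h+S$ plus an independent non-negative variable. Hence $d(\mu^{*n'})\le9\epsilon<1/4$.

The cost is at most $C_q(t+h+n+\max_iL_iv_i^2)$. Now $L_iv_i^2\le\Lambda L_{i-1}v_i+n$, where $L_0v_1=hR$ and $v_i=v_{i-1}^2$ for $i\ge2$. By induction, $\max_iL_iv_i^2\le C_q(hR+n)\le C_qhR$. This proves (15). ∎

## 7. Proof of Theorem 6.

Put $\psi(x)=\int\rho(x,y)^2P(x,dy)$, so that $\pi(\psi)=\sigma$. We first bound the speed at which the law of the chain changes. Estimating a probability current against entropy production by the Cauchy–Schwarz inequality is a standard step in stochastic thermodynamics (see e.g. Shiraishi, Saito and Tasaki, 2016).

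**Lemma 11.** *If $P$ is lazy, $f$ and $g$ are bounded, and $g\ge0$, then*
$$h\,|\langle g,(P^{h-1}-P^h)f\rangle|\le\|g\|_2\|f\|_2+\Big(2\,\langle g,P^h(f^2)\rangle\sum_{s=0}^{h-1}\langle g,P^s\psi\rangle\Big)^{1/2}.$$

**Proof.** Since $(1-\rho)\Gamma$ is symmetric,
$$\langle g,(I-P)f\rangle=\frac12\int(g(x)-g(y))(f(x)-f(y))(1-\rho)\,d\Gamma+\int g(x)(f(x)-f(y))\rho\,d\Gamma.$$
Put $Df(x)=\int(f(y)-f(x))^2P(x,dy)$. The Cauchy–Schwarz inequality gives
$$|\langle g,(I-P)f\rangle|\le\tfrac12\sqrt{\pi(Dg)\,\pi(Df)}+\sqrt{\langle g,\psi\rangle\langle g,Df\rangle}.\tag{17}$$
By laziness, $(Pf-f)^2\le Df/2$ and $\|2P^*g-g\|_2\le\|g\|_2$. These imply, respectively,
$$Df\le2\big(P(f^2)-(Pf)^2\big),\qquad\pi(Dg)\le2\big(\|g\|_2^2-\|P^*g\|_2^2\big).\tag{18}$$

Apply (17) to the pairs $g^{(s)}=P^{*s}g$ and $f^{(s)}=P^{h-1-s}f$, for $0\le s<h$. The left side equals $|\langle g,(P^{h-1}-P^h)f\rangle|$ each time. By (18), the relevant sums telescope:
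$$\sum_s\pi(Dg^{(s)})\le2\|g\|_2^2,\qquad\sum_s\pi(Df^{(s)})\le2\|f\|_2^2,\qquad\sum_s\langle g^{(s)},Df^{(s)}\rangle\le2\langle g,P^h(f^2)\rangle.$$
Summing over $s$ and using Cauchy–Schwarz again proves the lemma. ∎

Put $\beta=1+\sqrt{2\sigma h}$. We use Lemma 11 twice. The first use bounds the density by a multiple of $\beta^2$. The second reduces the number of sampling times to a multiple of $\beta$.

First take $f=\mathbf 1_A$, and let $g$ be the indicator of the set where the mean-zero function $(P^{h-1}-P^h)\mathbf 1_A$ is positive. Since $P$ contracts $L^1(\pi)$, the lemma gives
$$\|(P^s-P^{s+1})\mathbf 1_A\|_1\le2\beta\sqrt{\pi(A)}/h,\qquad s\ge h-1.$$
So $f^\#=\max_{h\le s\le2h}P^s\mathbf 1_A$ satisfies
$$\pi(f^\#)\le\pi(A)+2\beta\sqrt{\pi(A)}\le3\beta\sqrt{\pi(A)}.$$
Stop the chain when it enters $\{f^\#\le2\pi(f^\#)\}$, a set of measure at least $1/2$. By Proposition 1 and the strong Markov property, for every $x$,
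$$P^{2h}(x,A)\le\epsilon+6\beta\sqrt{\pi(A)}\le\epsilon+\tfrac14+36\beta^2\pi(A).$$
Hence $s_K\le2h$, where $K=\lceil36\beta^2\rceil$.

Next take $t=7s_K\le14h$ and the corresponding $g_x$ from Proposition 2. Then $\|g_x\|_2\le9\beta$ and $\langle g_x,P^s\psi\rangle\le P^{t+s}\psi(x)$. Apply the lemma with $g=g_x$, take the supremum over $|f|\le1$, and integrate over $x$. By Jensen's inequality and stationarity,
$$\int\|(P^s-P^{s+1})^*g_x\|_1\,\pi(dx)\le\frac{9\beta+\sqrt{2\sigma h}}h\le\frac{10\beta}h,\qquad s\ge h-1.\tag{19}$$

Let $T\sim\mu_0$, and let $T'$ be $T$ rounded down to a multiple of $\lceil\epsilon h/(10\beta)\rceil$. Then $T-T'\le\epsilon h/(10\beta)$, and $T'$ takes at most $k_0$ values, for some $k_0\le C\beta$. Apply (3) with $\mu=\mathcal L(h+T')$ and $\mu'=\mathcal L(h+T)$. By (19), the integral in (3) is at most $\epsilon$. Hence $d(t+2h+T')\le6\epsilon$, and so
$$\tau_{k_0}\le17h\le C\tau_\infty,\qquad k_0^2\le C(1+\sigma\tau_\infty).$$

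The first bound of the theorem follows from this by monotonicity if $k\ge k_0$, and by Theorem 4(i) if $k<k_0$. The second follows from Theorem 5 with $k=k_0$. ∎
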